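# Inexact set selection and the limits of acceleration for the multiple-set split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study consistent feasibility problems with $m$ closed convex sets in an infinite-dimensional Hilbert space, accessed only through a selection rule. A query returns the exact projection onto one set whose distance from the query point is at least $1-\delta$ times the largest distance. Let $\kappa$ be a bound on the initial distance to a solution, divided by the required residual. For $0\le\delta\le 1/2$, $\kappa\to\infty$ and $m/\ln\kappa\to\infty$, we prove that the optimal deterministic worst-case number of queries is
$$\min\{\kappa^2,\ \sqrt m\,\kappa+\delta\kappa^2\}\cdot\kappa^{o(1)}.$$
The principal result is the lower bound $\delta\kappa^{2-o(1)}$, which also holds for randomized methods with unlimited memory. Thus, with about $\ln^2\kappa$ sets, exact selection permits $\kappa^{1+o(1)}$ queries, whereas any fixed selection error forces $\kappa^{2-o(1)}$, essentially the cost of unaccelerated projections. The upper bound comes from an inertial half-space method which, for split problems with smooth constraints, converges strongly and needs no operator norm. For $m\ge3$ affine subspaces, and rules that may return any set violated by more than the tolerance, the deterministic complexity is $\min\{2^{\Theta(m)}\kappa,\kappa^2\}$ up to constants.

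**MSC:** 47J25; 65K05; 90C25; 90C60

**Keywords:** Multiple-set split feasibility problem; Remotest set control; Inertial extrapolation; Oracle complexity; Strong convergence

## 1 Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is linear and bounded. The multiple-set split feasibility problem (MSSFP) of Censor et al. [2] asks for a point

$$\bar x\in\bigcap_{i=1}^N C_i\quad\text{with}\quad A\bar x\in\bigcap_{j=1}^M Q_j, \tag{1}$$

where all the sets are closed and convex. We put $m=N+M$. The case $N=M=1$ is due to Censor and Elfving [3], and its standard solver is Byrne's CQ algorithm [4]. For sublevel sets

$$C_i=\{x: c_i(x)\le0\},\qquad Q_j=\{y:q_j(y)\le0\}, \tag{2}$$

one can replace the sets by half-spaces, following Yang [5], and remove $\|A\|$ from the stepsize, following López et al. [6].

Taddele, Kumam and Gebrie [1] combined these devices with inertial extrapolation and a viscosity term. They proved strong convergence and observed acceleration in experiments. Among the $N$ half-spaces that relax the sets $C_i$, their step uses only the farthest one. This is a form of the remotest set control of Agmon [7] and Motzkin and Schoenberg [8]; see also [9, 10].

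It is an inexact form, because the distance to a relaxing half-space underestimates the distance to the set. For $c(x)=\|x\|^2-1$, linearized at an exterior point $y$, the ratio of the two distances is $(\|y\|+1)/(2\|y\|)$. If all such ratios are at least $1-\delta$, then the selected set is remotest up to the factor $1-\delta$. The same tolerance appears in weak greedy algorithms [11] and remote projections [12]. For the classical iteration it is harmless: it multiplies the iteration bound by $(1-\delta)^{-2}$. We ask whether it is also harmless for acceleration.

Take $A=I$, let a solution lie within distance $R$ of the starting point, and require a point within distance $\varepsilon$ of each set. Put $\kappa=R/\varepsilon$. The classical iteration uses $O(\kappa^2)$ projections. If all $m$ projections are available at each step, accelerated methods need $O(\kappa)$ steps [13–15]. With exact remotest selection, the piecewise-smooth analysis of Zhang and Sra [16], accelerated by Lin and Zhang [17], gives $O(m\kappa)$ projections.

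The known lower bounds do not answer our question when $m$ is small. The example of Nemirovski and Yudin [18] gives $\kappa^2$, but uses about $\kappa^2$ half-spaces. The obstruction of Devolder, Glineur and Nesterov [19] for inexact gradients rests on such nonsmooth examples, whereas here there are few sets and every projection is exact. The bounds in [20, 21] concern methods that choose which constraint to query.

This paper contributes three results.

- **Inexact selection prevents acceleration** (Theorem 3.1). Once $m/\ln\kappa\to\infty$, every method, even a randomized one, needs $\delta\kappa^{2-o(1)}$ queries against some rule with error $\delta$.
- **This dependence on $\delta$ is sharp** up to the factor $\kappa^{o(1)}$ (Theorem 3.4 and Corollary 3.5). The matching method applies to (1)–(2) when the constraint functions have Lipschitz gradients.
- **For affine subspaces and arbitrary violated sets**, the deterministic cost grows exponentially in $m$ until it reaches $\kappa^2$ (Theorem 4.3).

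The lower bounds are worst-case statements, over high-dimensional instances and over all admissible rules. They apply to methods that see only the selected projection. They do not cover methods that also use the other sets, or that exploit one particular rule, such as that of [1].

## 2 Preliminary

We write $t^+=\max\{t,0\}$, and $a\lesssim b$ if $a/b$ is bounded by an absolute constant. Let $H$ be an infinite-dimensional real Hilbert space. For nonempty closed convex sets $D_1,\dots,D_m\subset H$, let $P_i$ be the projection onto $D_i$, and put
$$d_i(y)=\|y-P_iy\|,\qquad d(y)=\max_i d_i(y).$$

**Definition 2.1** A *control* is a map $i:H\to\{1,\dots,m\}$. It is

(i) *$\delta$-remotest* if $d_{i(y)}(y)\ge(1-\delta)d(y)$ for all $y$;

(ii) *$\varepsilon$-violating* if $d_{i(y)}(y)>\varepsilon$ whenever $d(y)>\varepsilon$.

**Definition 2.2** A *query* at $y$ returns $i(y)$ and $P_{i(y)}y$. A *method* chooses each query, and finally an output $x$, as a measurable function of the previous answers and, if it is randomized, of a random seed. It *succeeds* if $d(x)\le\varepsilon$.

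With $\kappa=R/\varepsilon$, let $\mathcal N_\delta(m,\kappa)$ be the least number of queries with which one deterministic method succeeds for all families having a common point of norm at most $R$ and for all $\delta$-remotest controls.

**Lemma 2.3** *We have $\mathcal N_\delta(m,\kappa)\le\kappa^2/(1-\delta)^2+1$. For $\varepsilon$-violating controls, $\kappa^2+1$ queries suffice.*

*Proof* Put $y_0=0$ and $y_{n+1}=P_{i(y_n)}y_n$. Each step lowers the squared distance to a common point by at least $\|y_{n+1}-y_n\|^2$. Output $y_n$ as soon as the step has length at most $(1-\delta)\varepsilon$, respectively $\varepsilon$. □

**Lemma 2.4** *If $f$ has an $L$-Lipschitz gradient and $\ell\le f$ is continuous and affine, then*
$$\|\nabla f(y)-\nabla\ell\|^2\le2L\,(f(y)-\ell(y)).$$

*Proof* Apply a gradient step with stepsize $1/L$ to the nonnegative function $f-\ell$. □

**Lemma 2.5** ([24]) *Let $a_k\ge0$ and $a_{k+1}\le(1-t_k)a_k+t_k\beta_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$ and $\beta_k\to0$. Then $a_k\to0$.*

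The next lemma is the resisting oracle argument of [18].

**Lemma 2.6** *Let sets and a control be given in $\mathbb R^{\mathcal I}$, with $\mathcal I$ finite. Let $\mathcal U$ be a family of subsets of $\mathcal I$ containing $\emptyset$. Suppose that, whenever $p$ is supported in $U\in\mathcal U$, the point $P_{i(p)}p$ is supported in some $U'\in\mathcal U$ with $U\subset U'$ and $|U'|\le|U|+1$.*

*Then, for every deterministic method with $n$ queries, there is a map $Ey=(\langle e_v,y\rangle)_{v\in\mathcal I}$, with $(e_v)$ orthonormal in $H$, having the following property. On the sets $E^{-1}D_i$ with the control $i(Ey)$, the output $x$ has $Ex$ supported in some $U\in\mathcal U$ with $|U|\le n$.*

*Proof* Start with $U=\emptyset$, and keep $e_v$ defined for $v\in U$. At a query $y$, let $p$ have the entries $\langle e_v,y\rangle$ on $U$ and zero elsewhere. Pass to $U'$, choosing the new vector orthogonal to the earlier vectors and to all queries so far. Answer with $i(p)$ and $y+\sum_{v\in U'}(P_{i(p)}p-p)_ve_v$.

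At the end, choose the remaining orthonormal vectors orthogonal also to all queries and to the output. Then $Ey=p$ at every query, so all the answers were correct. □

## 3 Main result

For the lower bound we use the following setting. Fix integers $h,B\ge1$ and $\delta\in(0,1)$, and put
$$b=3\varepsilon,\qquad \sigma^2=\frac{\delta}{6h^3},\qquad \Lambda^2=h\sigma^2=\frac{\delta}{6h^2}.$$

(1) Consider the words of lengths $1,\dots,h$ over $\{1,\dots,B\}$. Their number is $T\ge B^h$. Order them lexicographically, each word preceding its extensions, and identify them with $1,\dots,T$. Write $s\prec v$ if $s$ is a nonempty proper prefix of $v$. The *color* of a word is the pair (length, last letter). There are $hB$ colors.

(2) For orthonormal vectors $e_0,e_1,\dots,e_T$, write $y_v=\langle e_v,y\rangle$ and define
$$g_v(y)=b-\sigma y_v+\sigma\sum_{s\prec v}y_s^+ .$$
Each $g_v$ is convex, $\Lambda$-Lipschitz and independent of $y_0$.

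(3) Define the $hB+2$ closed convex sets
$$D_c=\{y: g_v(y)\le y_0\text{ for all }v\text{ of color }c\},\qquad D'=\{y:y_0\le0\},\qquad D''=\{y:\|y\|\le R\}.$$

Without the sums over prefixes, the $g_v$ would be the pieces of the Nemirovski–Yudin function. The sums allow many pieces to share one set, because they separate a word from the later words of its color. The tolerance $\delta$ allows the control to pick a word for which this separation is large. The use of a random frame follows [20].

**Theorem 3.1** *Let $\delta\in(0,1)$, let $h,B\ge1$ be integers, and suppose that*
$$m\ge hB+2,\qquad \delta\kappa^2\ge100\,h^3(4B)^h. \tag{3}$$
*For every randomized method with fewer than $B^h$ queries, there are $m$ closed convex sets and a $\delta$-remotest control on which it fails with probability at least $0.9$. The intersection of the sets lies in $\{\|y\|\le R\}$ and contains a ball of radius $\varepsilon$.*

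*Proof* We use the sets above, completed by copies of $H$.

*Claim 1: The intersection contains a ball of radius $\varepsilon$.*

Let $\bar y=-\frac b2e_0+\sum_v2^{|v|}\frac b\sigma e_v$, where $|v|$ is the length of $v$. Then
$$g_v(\bar y)=b-2^{|v|}b+(2^{|v|}-2)b=-b.$$
So every inequality defining $D_c$ or $D'$ holds at $\bar y$ with slack $b/2=3\varepsilon/2$. The functions in these inequalities have Lipschitz constant at most $\sqrt{1+\Lambda^2}<3/2$.

With $X=h^3(4B)^h/\delta\ge4$, we have
$$\|\bar y\|^2\le\frac{b^2}4+\frac{b^2}{\sigma^2}\cdot\frac43(4B)^h=\varepsilon^2\Big(\frac94+72X\Big).$$
Hence $\|\bar y\|+\varepsilon\le10\varepsilon\sqrt X\le R$ by (3). The ball of radius $\varepsilon$ about $\bar y$ therefore lies in all the sets.

*Claim 2: Let $\pi$ be a word, let $\hat y_v=0$ for all words $v\ge\pi$, and let $\gamma>0$. Then there is a word $v\le\pi$ such that*
$$g_v(\hat y)\ge\max_{v'}g_{v'}(\hat y)-h^2\gamma, \tag{4}$$
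$$g_{v'}(\hat y)\le g_v(\hat y)-\gamma\quad\text{for every }v'>\pi\text{ of the same color as }v. \tag{5}$$

The words having a given prefix form an interval. So, if $s<\pi\le v'$ and $s\prec v'$, then $s\prec\pi$. Consequently,
$$g_{v'}(\hat y)=b+\sigma\sum_{s\prec v',\ s\prec\pi}\hat y_s^+\le g_\pi(\hat y)\qquad(v'\ge\pi). \tag{6}$$
If $\max_{v'}g_{v'}(\hat y)\ge g_\pi(\hat y)+\gamma$, then a maximizing word precedes $\pi$ and satisfies (4) and (5).

Suppose otherwise. Let $\pi_1\prec\dots\prec\pi_r=\pi$ be the prefixes of $\pi$, and put $p_i=\sigma\hat y_{\pi_i}^+$, so that $p_r=0$. Let $j\le r$ be the largest index such that $j=1$ or $p_{j-1}-p_j\ge\gamma$, and take $v=\pi_j$.

By the maximality of $j$, we have $p_i\le(r-i)\gamma$ for $i\ge j$. Moreover,
$$g_v(\hat y)\ge b+\sum_{i<j}p_i-p_j. \tag{7}$$
Hence
$$g_\pi(\hat y)-g_v(\hat y)\le p_j+\sum_{i=j}^{r-1}p_i\le h(h-1)\gamma,$$
which gives (4).

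If $j=1$, then $v$ is the only word of its color. If $j\ge2$, another word $v'$ of that color cannot have $\pi_{j-1}$ as a prefix. For $v'>\pi$, (6) and (7) then give
$$g_{v'}(\hat y)\le b+\sum_{i\le j-2}p_i\le g_v(\hat y)-(p_{j-1}-p_j).$$
This proves (5).

Now put $\eta=\Lambda^2b/4$ and $\iota=\eta/\sqrt T$. Let $\pi(y)$ be the first word such that $|y_v|\le\iota$ for all $v\ge\pi(y)$, if such a word exists.

*Claim 3: There is a $\delta$-remotest control with the following properties. If $\|y\|\ge2R/\delta$, the answer depends only on $y$. If $\|y\|<2R/\delta$ and $\pi=\pi(y)$ exists, the answer depends only on $y$, $\pi$ and $e_0,\dots,e_\pi$.*

All ties below are broken in a fixed order. If $\|y\|\ge2R/\delta$, select $D''$. This is admissible because
$$\|y\|-R\ge(1-\delta)(\|y\|+R)\ge(1-\delta)d(y).$$
If $\|y\|<2R/\delta$ and $\pi(y)$ does not exist, select a remotest set.

In the remaining situation, obtain $\hat y$ from $y$ by setting the coordinates $v\ge\pi$ to zero. Then $\|y-\hat y\|\le\eta$. Put
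$$G=\max_vg_v(\hat y)-y_0,\qquad \varrho=\max\{y_0,\ (\|y\|-R)^+\}.$$
By (6), these numbers depend only on the permitted data, and $G+y_0\ge b$. Moving $y$ in the direction $e_0$ shows that $\operatorname{dist}(y,D_c)\le(G+\eta)^+$ for each $c$. Thus $d(y)\le\max\{\varrho,G+\eta\}$.

*Case 1: $\varrho\ge G$.* Then $\varrho\ge b/2$, so $d(y)\le\varrho+\eta\le(1+\delta)\varrho$. Select the more remote of $D'$ and $D''$. Its distance is $\varrho\ge(1-\delta)d(y)$.

*Case 2: $\varrho<G$.* Then $G>b/2$, so $\eta\le\Lambda^2G/2$. Apply Claim 2 with $\gamma=4\Lambda^2G$, and select $D_c$, where $c$ is the color of the resulting word $v$. By (4),
$$g_v(y)-y_0\ge G\,(1-4h^2\Lambda^2-\Lambda^2/2)>0 .$$
Therefore
$$\frac{\operatorname{dist}(y,D_c)}{d(y)}\ge\frac{1-4h^2\Lambda^2-\Lambda^2/2}{\sqrt{1+\Lambda^2}\,(1+\Lambda^2/2)}\ge1-6h^2\Lambda^2=1-\delta .$$

It remains to identify the projection. Let $g$ be the maximum of the functions $g_{v'}$ of color $c$ with $v'\le\pi$. Let $p$ be the projection of $y$ onto $\tilde D=\{z:g(z)\le z_0\}\supset D_c$. The point $p$ depends only on the permitted data.

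We have $y-p=\lambda(\xi-e_0)$ with $\xi\in\partial g(p)$, $\xi\perp e_0$, $\|\xi\|\le\Lambda$ and
$$0\le\lambda\le\|y-p\|\le G+\eta\le\tfrac{13}{12}G .$$
No $g_{v'}$ depends on the coordinate along $e_0$. Hence, for every word $v'$,
$$|g_{v'}(p)-g_{v'}(\hat y)|\le\Lambda^2\lambda+\eta\le\gamma/2 .$$
By (5), every $v'>\pi$ of color $c$ satisfies $g_{v'}(p)\le g_v(p)\le p_0$. So $p\in D_c$, and $p$ is the projection of $y$ onto $D_c$. This proves Claim 3.

*Claim 4: For some choice of the frame, the method fails with probability at least $0.9$.*

Fix $e_0$. Choose $e_1,\dots,e_T$ as a uniformly random orthonormal system in a subspace of dimension $n_0$ orthogonal to $e_0$. Fix the seed of the method, and regard its output as one more query. There are then at most $T$ queries.

Consider an auxiliary run, with queries $y^1,y^2,\dots$. In this run, $y^t$ is answered by the formulas of Claim 3, but $\pi\le t$ is computed as though $y^t_v=0$ for all $v\ge t$. By induction, $y^t$ is a function of $e_1,\dots,e_{t-1}$.

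Given these vectors, each $e_v$ with $v\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n_0-T$. Chebyshev's inequality gives
$$\Pr\big(\|y^t\|<2R/\delta,\ |y^t_v|>\iota\big)\le\frac{4R^2}{\delta^2\iota^2(n_0-T)}\qquad(v\ge t).$$
For large $n_0$, with probability at least $0.9$, none of these at most $T^2$ events occurs. The auxiliary run then coincides with the true run, and the output $x$ satisfies $\|x\|\ge2R/\delta$ or $|x_T|\le\iota$.

In the first case, $d(x)\ge R>\varepsilon$. In the second,
$$\tfrac{23}{8}\varepsilon\le b-\eta\le g_T(x)=(g_T(x)-x_0)+x_0\le\big(\sqrt{1+\Lambda^2}+1\big)d(x)\le2.1\,d(x),$$
so again $d(x)>\varepsilon$. Averaging over the seed and then fixing a frame completes the proof. □

We turn to the matching upper bound, which we prove for the split problem (1)–(2). Put
$$f_i=c_i,\qquad f_{N+j}=q_j\circ A,\qquad F=\max_{i\le m}f_i,\qquad \Omega=\{x:F(x)\le0\}.$$
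We impose two conditions.

(C1) Each $f_i$ is convex with an $L$-Lipschitz gradient, and $\Omega\ne\emptyset$.

(C2) A query at $y$ returns an index $i$ and the linearization $\ell=f_i(y)+\langle\nabla f_i(y),\cdot-y\rangle$. Moreover, $f_i(y)\ge(1-\theta)F(y)$ whenever $F(y)>0$, for a given $\theta\in[0,1/4]$.

Set $S=16m^2$, $K=m\ln S$ and $k_0=\lceil5\ln K\rceil$. Note that $m+1\le K$ and $4K\le S$. Define
$$\alpha_k=\frac{10}{10+(k-k_0)^+},\qquad\tau_k=\max\{\alpha_k,4\theta\},\qquad
\psi(s)=\begin{cases}(\ln(S/s))^+,&s>0,\\+\infty,&s\le0.\end{cases}$$

---

**Algorithm 1** Inertial half-space method with inexact selection

**Initialization:** Choose $u\in H_1$. Starting at $u$, repeatedly query the current point and replace it by the projection of $u$ onto the intersection of all half-spaces $\{\ell\le0\}$ obtained so far. Stop if a returned value is nonpositive. Otherwise, when an index $i$ is returned for the second time, at a point $y$, set $x_0=w_0=y$ and $\phi_0=f_i(y)/(1-\theta)$.

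**Stage $k=0,1,\dots$:** Omit the subscript $k$. Put $r=\|w-u\|$, $\mu=\alpha r^2/(2K)$, $J=\emptyset$, and
$$W=\{z:\langle u-w,z-w\rangle\le0\},\qquad y(z)=x+\tau(z-x),$$
$$s_\ell(z)=1+\frac4{\tau\phi}\big[(1-\tau)\phi-\ell(y(z))\big].$$

*Step 1.* Let $z$ minimize over $W$ the function
$$\Phi(z)=\tfrac12\|z-u\|^2+\mu\sum_{i\in J}\psi(s_{\ell_i}(z)).$$
If $\Phi(z)\ge(\frac12+\alpha)r^2$, replace $w$ by the projection of $u$ onto $W\cap\bigcap_{i\in J}\{\ell_i\le0\}$ and end the stage. Otherwise, end the stage if it has already used $m+\lceil4K\rceil$ queries.

*Step 2.* Query $y=y(z)$, obtaining $i$ and $\ell$. If $f_i(y)\le(1-\tau/2)\phi$, replace $x$ by $y$ and $\phi$ by $(1-\tau/4)\phi$, and end the stage.

*Step 3.* If $i\notin J$, add $i$ to $J$ and put $\ell_i=\ell$. Otherwise, replace $\ell_i$ by the convex combination $\ell'$ of $\ell_i$ and $\ell$ for which $s_{\ell'}(z)=0$. Return to Step 1.

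---

*Remark 3.2* In Step 3 we have $s_\ell(z)<-1$, and $s_{\ell_i}(z)>0$ if $i\in J$. So $\ell'$ is well defined. The method uses neither $L$, nor $\|A\|$, nor the distance to $\Omega$. It stores at most $m+1$ half-spaces, and Step 1 requires no queries.

*Remark 3.3* The point $y(z)$ is Nesterov's inertial extrapolation in its averaged form, as in [13, 14]. The half-space $W$ is Haugazeau's [22]. Waiting for a repeated index comes from [16], and freezing $x$ during a stage is used in [17]. A logarithmic barrier with a proximal term appears in [23].

**Theorem 3.4** *Assume* (C1) *and* (C2), *and let $R\ge\operatorname{dist}(u,\Omega)$. Either Algorithm 1 stops during the initialization at $P_\Omega u$, or $x_k$ converges strongly to $P_\Omega u$. In the second case, for every $\zeta>0$, it reaches $F(x_k)\le\phi_k\le\zeta$ after*
$$\lesssim\ m\ln^2(2m)+\sqrt{\frac{m\ln(2m)\,LR^2}{\zeta}}+\frac{\theta LR^2}{\zeta} \tag{8}$$
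*queries.*

*Proof* We may take $R=\operatorname{dist}(u,\Omega)$. The initialization uses at most $m+1$ queries, and all its half-spaces contain $\Omega$. If it stops, its current point lies in $\Omega$ by (C2), and therefore equals $P_\Omega u$.

Otherwise, let $y'$ be the earlier point with the repeated index. The linearization at $y'$ is nonpositive at $w_0$. Since the polyhedra are nested, $\|w_0-y'\|\le r_0$. Thus
$$F(x_0)\le\phi_0\le Lr_0^2. \tag{9}$$

*Claim 1: At every stage, $F(x)\le\phi$, $\Omega\subset W$ and $r\le R$. The numbers $r_k$ are nondecreasing, and an update of $w$ gives $r_{k+1}^2\ge(1+\alpha_k)r_k^2$.*

The first inequality is preserved by (C2), because $1-\tau/2\le(1-\tau/4)^2$ and $\theta\le\tau/4$. Every $\ell_i$ is a minorant of $f_i$, so the polyhedron in Step 1 contains $\Omega$. This preserves $\Omega\subset W$ and $r\le R$.

On that polyhedron, $\ell_i(y(z))\le(1-\tau)\phi$, that is, $s_{\ell_i}(z)\ge1$. Hence, at its points,
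$$\Phi(z)\le\tfrac12\|z-u\|^2+\mu K=\tfrac12\|z-u\|^2+\tfrac12\alpha r^2.$$
In particular, the lower semicontinuous, strongly convex function $\Phi$ has a minimizer over $W$. Evaluating the last inequality at the new $w$ proves the claim.

Since $\psi\ge0$, every $z$ that reaches Step 2 satisfies
$$r^2+\|z-w\|^2\le\|z-u\|^2<(1+2\alpha)r^2. \tag{10}$$
Put $\Gamma_k=4Lr_k^2/(K\phi_k)$. This sequence is nondecreasing, and $\Gamma_0\ge4/K$ by (9).

*Claim 2: If $\alpha_k\tau_k\Gamma_k\le1$, then $\Gamma_{k+1}\ge(1+\alpha_k/4)\Gamma_k$.*

It suffices to show that the stage updates $w$ or $\phi$. Initially $\min_W\Phi=r^2/2$, and adding an index to $J$ does not lower this minimum. We show that each replacement in Step 3 raises it by at least $\mu/2$. Put
$$s=s_{\ell_i}(z),\qquad q=s-s_\ell(z)=\frac4{\tau\phi}\big(f_i(y)-\ell_i(y)\big).$$
Then $q>s+1$.

The function $\ell_i$ is a convex combination of linearizations taken during this stage. By (10), the squared distance from $y$ to each of their base points is at most $8\tau^2\alpha r^2$. Therefore
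$$q\le16L\tau\alpha r^2/\phi=4K\alpha\tau\Gamma\le S.$$
So $0<s<S$, and $\psi'(s)=-1/s$.

The weight of $\ell$ in $\ell'$ is $s/q$. Thus the vector $\Delta=(\nabla s_{\ell_i}-\nabla s_{\ell'})/s$ satisfies, by Lemma 2.4,
$$\|\Delta\|^2=\frac{16\,\|\nabla\ell-\nabla\ell_i\|^2}{\phi^2q^2}\le\frac{8L\tau}{\phi q}\le\frac{\alpha\tau\Gamma}{\mu}\le\frac1\mu .$$

Let $\Theta$ be $\Phi-\mu\,\psi\circ s_{\ell_i}$, that is, the sum of the other terms of $\Phi$. The optimality of $z$ and strong convexity give, for $z'\in W$,
$$\Theta(z')\ge\Theta(z)+\frac\mu s\langle\nabla s_{\ell_i},z'-z\rangle+\tfrac12\|z'-z\|^2 .$$
The convexity of $\psi$ and the equality $s_{\ell'}(z)=0$ give
$$\psi(s_{\ell'}(z'))\ge\psi(s)+1-\frac1s\langle\nabla s_{\ell'},z'-z\rangle .$$
Consequently the new minimum is at least
$$\Phi(z)+\mu-\tfrac12\mu^2\|\Delta\|^2\ge\Phi(z)+\mu/2.$$

Among $m+\lceil4K\rceil$ executions of Step 3, at least $4K$ are replacements. They raise the minimum by at least $2K\mu=\alpha r^2$, which forces an update of $w$. This proves Claim 2.

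*Claim 3: For $k\ge k_0$, we have $\Gamma_{k+1}\ge1/(\alpha_k\tau_k)$.*

For $k\le k_0$ we have $\alpha_k=\tau_k=1$. Since $(5/4)^{k_0}\ge K$, Claim 2 gives $\Gamma_{k_0}\ge1$. This settles $k=k_0$.

Let $k>k_0$ and $j=10+k-k_0\ge11$. Then
$$\frac{\alpha_{k-1}\tau_{k-1}}{\alpha_k\tau_k}\le\Big(\frac j{j-1}\Big)^2\le1+\frac{10}{4j}=1+\frac{\alpha_k}4 .$$
Either $\Gamma_k>1/(\alpha_k\tau_k)$ already, or Claim 2 completes the induction.

It follows that, for $k>k_0$,
$$\phi_{k+1}\le\frac{4LR^2}{K}\Big(\frac{100}{(k-k_0)^2}+\frac{40\,\theta}{k-k_0}\Big).$$
Each stage uses at most $5K$ queries, and (8) follows.

Finally, since $\phi_k\to0$, the sum of $\tau_k$ over the stages that update $\phi$ diverges. Only these stages change $x$. In them, (10) gives
$$\|x_{k+1}-u\|\le(1-\tau_k)\|x_k-u\|+\tau_k\sqrt{1+2\alpha_k}\,R .$$
Lemma 2.5, applied to $(\|x_k-u\|-R)^+$, yields $\limsup\|x_k-u\|\le R$. Every weak cluster point lies in $\Omega$, by the weak lower semicontinuity of $F$, and hence equals $P_\Omega u$. Weak convergence and the bound on the norms give strong convergence. □

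**Corollary 3.5** *Let $m\ge2$, $\kappa\ge3$ and $0\le\delta\le1/2$, and put $\Psi=\min\{\kappa^2,\sqrt m\,\kappa+\delta\kappa^2\}$. Then*
$$\mathcal N_\delta(m,\kappa)\lesssim\Psi\ln^2\kappa.$$
*For every integer $h\ge1$ with $h\kappa^{2/h}+2\le m$,*
$$\mathcal N_\delta(m,\kappa)\gtrsim\frac{\Psi}{h^38^h}. \tag{11}$$
*In particular, if $\kappa\to\infty$ and $m/\ln\kappa\to\infty$, then $\mathcal N_\delta(m,\kappa)=\Psi\,\kappa^{o(1)}$, uniformly in $\delta$.*

*Proof* If $m\ge\kappa^2$ or $\delta>1/8$, the upper bound follows from Lemma 2.3. Otherwise, apply Theorem 3.4 to $f_i=\frac12d_i^2$, whose gradient $I-P_i$ is $1$-Lipschitz. Take $u=0$, $\theta=2\delta$ and $\zeta=\varepsilon^2/2$, and use $m\le\sqrt m\,\kappa$.

For (11), put $Z=\delta\kappa^2/(100h^3)$ and $B=\lfloor Z^{1/h}/4\rfloor$. If $B\ge1$, then (3) holds, and Theorem 3.1 gives $\mathcal N_\delta\ge B^h\ge Z/8^h$. If $B=0$, then $Z/8^h<1\le\mathcal N_\delta$. Example 4.1 below supplies the remaining bound $\mathcal N_\delta\gtrsim\min\{\sqrt m\,\kappa,\kappa^2\}$.

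For the last assertion, fix $\nu>0$ and take $h=\lceil\nu\ln\kappa\rceil$. Then $h\kappa^{2/h}\le he^{2/\nu}$, so $h$ is eventually admissible, and $h^38^h=\kappa^{O(\nu)}$. Since $\nu$ is arbitrary, the assertion follows. □

The same choice of $h$ and $B$ in Theorem 3.1 gives the lower bound $\delta\kappa^{2-o(1)}$ for randomized methods.

## 4 Worst-case examples

The examples in this section consist of affine subspaces. Let $\mathcal I$ be a finite rooted forest, in which $p(v)$ denotes the parent of $v$. Choose weights $a_v>0$ with $a_{p(v)}\ge a_v$. For $x\in\mathbb R^{\mathcal I}$, put
$$\Delta_v=\frac{x_{p(v)}}{a_{p(v)}}-\frac{x_v}{a_v},$$
where the first fraction is read as $1$ when $v$ is a root.

Color the vertices so that equations $\Delta_v=0$ of the same color share no variable. Let $D_c$ be the solution set of the equations of color $c$. The vector $a$ is a common point, and
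$$d_c(x)^2\ge\tfrac12\sum_{v\text{ of color }c}a_v^2\Delta_v^2. \tag{12}$$
The projection onto $D_c$ changes only variables that occur in violated equations of color $c$. If $x_v=0$, the numbers $\Delta$ along the branch from the root to $v$ sum to $1$.

*Example 4.1* This is the paired-chain construction of [20]. Take $B$ disjoint paths with $l$ vertices each. Give each path its own two alternating colors, and let all weights equal $R/\sqrt{Bl}$.

Lemma 2.6 applies to any control, with $\mathcal U$ the family of unions of initial segments of the paths. After fewer than $Bl$ queries, the output vanishes at the end of some path. Then (12) and the Cauchy–Schwarz inequality give $d(x)\ge R/(2l\sqrt B)$.

For $m\ge2$ and $\kappa\ge3$, take
$$B=\min\{\lfloor m/2\rfloor,\lfloor\kappa^2/9\rfloor\},\qquad l=\lfloor\kappa/(3\sqrt B)\rfloor.$$
We obtain $\mathcal N_\delta(m,\kappa)\ge Bl\gtrsim\min\{\sqrt m\,\kappa,\kappa^2\}$ for every $\delta$.

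*Example 4.2* Take a complete binary tree of depth $h\ge0$, and attach a path with $l$ vertices below each leaf. The root has its own color. Every other tree vertex is colored by its depth and its side, left or right. All the paths share two further alternating colors. This uses $2h+3$ colors.

Path vertices have weight $a_*=12\varepsilon\sqrt l$, and tree vertices of depth $j$ have weight $2^{(h-j)/4}a_*$. Then
$$\|a\|^2\le a_*^22^h\Big(l+\sum_{i\ge0}2^{-i/2}\Big)\le720\cdot2^hl^2\varepsilon^2 .$$

Order the vertices by depth-first search, left child first. Suppose that the last coordinate of $x$ vanishes, and let $\pi$ be the first vertex from which on all coordinates vanish. Some color occurring on the branch from the root to $\pi$ has $d_c(x)>\varepsilon$. Indeed, otherwise (12), summed along the branch, would give
$$1\le\frac{\sqrt2\,\varepsilon}{a_*}\sum_{i\ge0}2^{-i/4}+\frac{2\varepsilon\sqrt l}{a_*}\le\frac{11}{12}.$$
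Let the control select such a color. At all other points, let it select a remotest set. This control is $\varepsilon$-violating.

A vertex $v>\pi$ whose parent precedes $\pi$ is the right sibling of a vertex on the branch, so its color does not occur on the branch. Hence all equations of the selected color with $v>\pi$ hold at $x$, and the projection is supported in $\{v\le\pi\}$.

Lemma 2.6 therefore applies, with $\mathcal U$ the family of initial segments. A deterministic method needs at least $2^hl$ queries whenever $m\ge2h+3$ and $\kappa^2\ge720\cdot2^hl^2$.

**Theorem 4.3** *Let $m\ge3$ and $\kappa\ge27$. Let $\mathcal A(m,\kappa)$ be defined as $\mathcal N_\delta(m,\kappa)$, but for closed affine subspaces and $\varepsilon$-violating controls. Then*
$$\min\{2^{m/4}\kappa,\ \kappa^2\}\lesssim\mathcal A(m,\kappa)\lesssim\min\{m^{7/2}2^m\kappa,\ \kappa^2\}.$$
*In particular, $\mathcal A(m,\kappa)$ is of order exactly $\kappa^2$ when $m\ge4\log_2\kappa$.*

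*Proof* For the lower bound, use Example 4.2 with
$$h=\min\{\lfloor(m-3)/2\rfloor,\lfloor\log_2(\kappa^2/720)\rfloor\},\qquad l=\lfloor\kappa/\sqrt{720\cdot2^h}\rfloor .$$
The upper bound $\kappa^2$ is Lemma 2.3. It remains to prove the other upper bound.

For each $J\subset\{1,\dots,m\}$, start a process that runs the accelerated gradient method from $0$ on $\frac12\sum_{i\in J}d_i^2$. This function has an $m$-Lipschitz gradient, so after $k$ steps its value is at most $2mR^2/k^2$ [25]. After $k=\lceil4\sqrt m\,\kappa\rceil$ steps, the process finishes at a point $x_J$ with $d_i(x_J)\le\varepsilon/2$ for all $i\in J$. It requests at most $mk$ projections, one at a time. The process for $J=\emptyset$ is finished at once.

Suppose that the process for the full index set is unfinished. Let $I$ be the set of indices currently requested by some process. For each $i\in I$, choose one pending request $P_iy_i$. The process for the complement $J$ of $I$ is finished, since any request of it would have its index in $I\cap J$.

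The affine hull $Y$ of $x_J$ and the points $y_i$ has dimension at most $m$. Query $m^2+1$ points of $Y$ within distance $\varepsilon/2$ of $x_J$, chosen so that any $m+1$ of them affinely span $Y$.

If some answer has distance at most $\varepsilon$, the queried point is a successful output. Otherwise all the returned indices lie in $I$, and some $i$ occurs at least $m+1$ times. Since $P_i$ is affine, these answers determine $P_iy_i$.

Thus $m^2+1$ queries either solve the problem or serve one request. There are at most $2^mmk$ requests in total, which gives the bound. □

## 5 Conclusions

When the sets are accessed only through a selection rule, the accuracy of that rule decides whether acceleration is possible. For $m/\ln\kappa\to\infty$ and $\delta\le1/2$, the deterministic complexity is $\min\{\kappa^2,\sqrt m\,\kappa+\delta\kappa^2\}$ up to a factor $\kappa^{o(1)}$. In this range, no inertial term, stepsize rule, memory or randomization improves the worst-case exponent of the classical iteration against a fixed selection error. Algorithm 1 attains the optimal dependence on the error and converges strongly for smooth split problems, without knowledge of the operator norm.

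Two questions remain open. We do not know whether the factor $8^h$ in (11) is necessary. For $m=O(\ln\kappa)$, we have not determined the complexity of general convex sets under inexact selection; Theorem 4.3 treats only affine subspaces and $\varepsilon$-violating controls.
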